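# Computability of the Adjustable Radius of Robust Feasibility for Mixed-Integer Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjustable radius of robust feasibility of a mixed-integer linear problem (MIP) measures how far its constraint-wise uncertainty sets can be scaled before some realization of the data has no solution. We study whether this radius can be computed, for rational data and convex, compact uncertainty sets described by rational polynomials. It can be computed exactly if at most one constraint is uncertain or if the integer variables are bounded. We prove that, with two uncertain constraints, independent intervals, and unbounded integer variables, no algorithm distinguishes radius zero from infinite radius, even in a fixed dimension. The finite radii that occur are exactly the nonnegative reals that can be approximated algorithmically from above. With a larger constant number of uncertain constraints, undecidability extends to pure integer problems, and the bounded case is NP-hard in a fixed dimension. We then show that if the uncertainty can lower the right-hand side of every uncertain constraint, the radius is infinite or algebraic and can be computed to any tolerance. Even then, it is undecidable whether it equals the radius of the LP relaxation. Finally, attainment of the radius is undecidable when all data of every constraint vary in the unit $\ell_1$-ball.

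*Key words:* Adjustable robust optimization, Mixed-integer programming, Robust feasibility, Distance to infeasibility, Undecidability

## 1. Introduction

A robust optimization model is only useful if its uncertainty set leaves room for a solution; see Ben-Tal et al. (2009) for an introduction to the area. The radius of robust feasibility (RRF) quantifies this room. It is the supremum of the factors by which the uncertainty set can be scaled while a single point stays feasible for all realizations of the data. For continuous problems, formulas and tractable models are available, see Goberna et al. (2014) and the survey by Goberna et al. (2022).

Liers et al. (2022) introduced the RRF for mixed-integer linear problems (MIPs). They compared it with the RRF of the LP relaxation, admitted "safe" constraints and variables that are free of uncertainty, and computed the radius by variants of binary search. They proposed the extension to adjustable robustness as a topic for future research.

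We study this extension in its basic form, in which the whole solution may be chosen after the data are known. If the uncertainty sets are norm balls, the resulting *adjustable RRF* is the distance from the given MIP to the infeasible ones. It is thus the mixed-integer version of the distance to infeasibility of Renegar (1994) and of the consistency radius that motivated the RRF, see Cánovas et al. (2005).

For continuous problems, adjustability adds little in this model, because the constraints are perturbed independently of each other. If every realization of an interval system of linear inequalities is solvable, then all realizations have a common solution, and this can be tested in polynomial time, see Rohn and Kreslová (1994). Ben-Tal et al. (2004) prove a related result for general constraint-wise uncertainty under a compactness assumption.

With integer variables, the closest results concern a deterministic recourse matrix. Eisenbrand and Shmonin (2008) decide in polynomial time, in fixed dimension, whether an integer program is feasible for all right-hand sides in a polyhedron. Goerigk et al. (2022) prove $\Sigma_3^p$-hardness of two-stage problems with uncertain right-hand sides. Poss et al. (2026) classify many static and two-stage problems. They obtain undecidability for decision-dependent uncertainty sets, using the theorem of Jeroslow (1973) on quadratically constrained integer programs. Hardness is also known for integer parameters that multiply variables in several places of a formula, see Bogart et al. (2019).

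None of these sources of hardness is present in the model of Liers et al. (2022). The uncertain parameters are continuous, their ranges do not depend on the decisions, and each occurs in only one constraint. To our knowledge, the computability of the adjustable RRF in this model has not been settled. We obtain the following results for rational data and convex, compact, semialgebraic uncertainty sets.

(i) In Section 3, we prove that the adjustable RRF cannot be approximated by any algorithm if safe data and unbounded integer variables are allowed. Two constraints with interval uncertainty suffice, whereas the radius can be computed exactly for one. We also characterize the real numbers that occur as radii.

(ii) In the same section, we prove undecidability for pure integer problems with a constant number of uncertain constraints. If all variables are bounded, distinguishing radius zero from infinite radius is still NP-hard for a constant number of variables and constraints.

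(iii) In Section 4, we assume that the uncertainty can lower the right-hand side of every uncertain constraint. The radius is then infinite or algebraic, and we give an algorithm that computes it to any tolerance. Its exact value still cannot be computed. Attainment is undecidable even without any safe data, for the $\ell_1$-ball.

## 2. Relations between the Static and the Adjustable RRF

In this section, we define the adjustable RRF and collect the cases in which standard tools compute it. We consider a feasible system with rational data and a finite index set $J$,

$$(\bar a^j)^T x\le \bar b^j,\quad j\in J,\qquad x\in\mathbb Z^k\times\mathbb R^{n-k}. \tag{P}$$

Throughout, *semialgebraic* means definable by a first-order formula over the reals with rational coefficients. Quantifiers can be eliminated from such formulas algorithmically, see Basu et al. (2006).

**Assumption 1.** *Each uncertainty set $\mathcal U_j\subset\mathbb R^{n+1}$, $j\in J$, is convex, compact, and semialgebraic, and it contains zero. It is given by a defining formula.*

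This assumption holds in the entire paper. Apart from the requirement of a finite description, it is the setting of Liers et al. (2022, Section 3), with their scaling factors absorbed into $\mathcal U_j$. Constraint $j$ is *safe* if $\mathcal U_j=\{0\}$ and *uncertain* otherwise. We speak of *interval uncertainty* if each $\mathcal U_j$ is a product of copies of $[-1,1]$ and $\{0\}$. Safe equations are written as pairs of inequalities.

Let $\mathcal U=\prod_{j\in J}\mathcal U_j$ and $\alpha\ge0$. A realization $u=(u^j_I,u^j_b)_{j\in J}\in\alpha\mathcal U$ yields the system

$$(\bar a^j+u^j_I)^T x\le \bar b^j+u^j_b,\quad j\in J,\qquad x\in\mathbb Z^k\times\mathbb R^{n-k}. \tag{P$_u$}$$

We write $(\mathrm P^<_u)$ for the same system with all uncertain constraints made strict. The static RRF $\rho_{\rm MIP}$ is the supremum of all $\alpha$ for which the systems $(\mathrm P_u)$, $u\in\alpha\mathcal U$, have a common solution. The static RRF of the LP relaxation is denoted by $\rho_{\rm LP}$. The *adjustable RRF* is

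$$\rho_{\rm adj}:=\sup\{\alpha\ge 0:\ (\mathrm P_u)\text{ is feasible for every }u\in\alpha\mathcal U\}.$$

It is *attained* if the supremum is a maximum. Since $\alpha\mathcal U$ grows with $\alpha$, the radius $\rho_{\rm adj}$ is also the infimum of all $\alpha$ for which $\alpha\mathcal U$ contains an infeasible realization.

**Proposition 1.** *The following statements hold:*

*(i) If all $\mathcal U_j$ are polytopes, then $\rho_{\rm MIP}\le\rho_{\rm adj}\le\rho_{\rm LP}$. In particular, the three radii then coincide for $k=0$.*

*(ii) If at most one constraint is uncertain, or if the safe constraints bound all integer variables, then $\rho_{\rm adj}$ is infinite or algebraic and can be computed exactly.*

*Proof.* (i) The first inequality is immediate. Suppose that the static counterpart of the LP relaxation is infeasible for some $\alpha$. It is a finite linear system with one row for each $j$ and each vertex of $\alpha\mathcal U_j$. Take Farkas multipliers for it, and let $u^j$ be the weighted mean of the vertices belonging to $j$, or zero if their multipliers all vanish. Then $(\mathrm P_u)$ has no real solution.

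(ii) The convex hull of the mixed-integer points satisfying the safe constraints is a rational polyhedron, which can be computed, see Meyer (1974). A single linear inequality holds at one of these points if and only if it holds somewhere in the hull. If instead the integer variables are bounded, we enumerate their values. In both cases, the set in the definition of $\rho_{\rm adj}$ is semialgebraic, with a computable formula. $\square$

The next example shows the effect of a second uncertain constraint.

**Example 1.** For coefficients $v,w>0$, consider

$$v\,(\tfrac13-z_0)\le z_1\le w\,(\tfrac23-z_0),\qquad z\in\mathbb Z^2 .$$

The point $(\frac12,0)$ always solves the LP relaxation. If $v\ne w$, the constraints define a wedge, which contains integer points. If $v=w$, they ask for an element of $\mathbb Z+\frac1v\mathbb Z$ in $[\frac13,\frac23]$. Such an element exists unless $1/v$ is an integer. Hence, the infeasible pairs are exactly $(v,w)=(1/N,1/N)$ for $N=1,2,\dots$

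Thus, infeasibility can force independent continuous parameters to agree and to encode an integer. In the next section, we make them encode the solutions of an arbitrary Diophantine equation.

## 3. The Adjustable RRF Including Safe Constraints and Variables

A real number $\theta$ is *upper semicomputable* if the set of rationals greater than $\theta$ is recursively enumerable. Every computable number has this property. So does the noncomputable number $1-\sum_{i\in H}2^{-i}$, where $H\subset\mathbb N=\{1,2,\dots\}$ is the halting set. The following theorem is our main result.

**Theorem 1.** *The following statements hold:*

*(i) No algorithm distinguishes $\rho_{\rm adj}=0$ from $\rho_{\rm adj}=\infty$. This is true even for MIPs with interval uncertainty, two uncertain constraints, and a fixed number of variables and constraints.*

*(ii) The finite values of $\rho_{\rm adj}$ are exactly the nonnegative upper semicomputable numbers. Each of them occurs with interval uncertainty and two uncertain constraints.*

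*(iii) Consider pure integer problems with interval uncertainty and a suitable fixed number of variables and constraints. Distinguishing $\rho_{\rm adj}=0$ from $\rho_{\rm adj}=\infty$ is undecidable for these problems. It is NP-hard if safe constraints bound all variables.*

By Proposition 1, the number two in Statement (i) is optimal, and undecidability requires unbounded integer variables. By Statement (ii), there is a single rational MIP whose radius is a noncomputable number. We prove the theorem at the end of this section, after four lemmas.

An *arithmetic system* $\Phi$ in unknowns $q\in\mathbb N^d$ is a finite list of equations of the forms

$$A=\kappa,\qquad A+B=C,\qquad AB=C.$$

Here, $\kappa\in\mathbb N$ is a constant, and $A,B,C$ stand for unknowns that need not be distinct. Any polynomial equation over $\mathbb N$ can be split into such equations by adding unknowns. We use two classical results in this form.

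* **(D1)** Every recursively enumerable subset of $\mathbb N^m$ is a coordinate projection of the solution set of an arithmetic system (Matiyasevich 1970, see also Davis 1973). Consequently, solvability is undecidable for a family of arithmetic systems that differ in only one constant.
* **(D2)** Given $\kappa_1,\kappa_2,\kappa_3\in\mathbb N$ in binary, it is NP-complete to decide whether $\kappa_1A^2+\kappa_2B=\kappa_3$ has a solution $A,B\in\mathbb N$ (Manders and Adleman 1978).

### 3.1. Mixed-Integer Problems with Two Uncertain Constraints

We fix an arithmetic system $\Phi$ and first describe its solutions by strict inequalities. For each equation $AB=C$, we introduce two real unknowns $r',r''$ and require

$$1<r'A,\qquad r'(C-\tfrac12)<B,\qquad r''A<1,\qquad B<r''(C+\tfrac12). \tag{1}$$

For $A,B,C\in\mathbb N$, such numbers exist if and only if $C-\frac12<AB<C+\frac12$, that is, $AB=C$. They then lie in $(0,2)$.

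We collect all these unknowns in $r\in\mathbb R^e$. Let $\mathcal L$ be a finite set of affine functions such that the conditions

$$\ell(q,r)>0,\qquad \ell\in\mathcal L, \tag{2}$$

express $q_i>\frac12$ and $0<r_i<2$ for all $i$, as well as $|E(q)|<1$ for each linear equation $E(q)=0$ of $\Phi$.

An inequality $g<r_if$ is equivalent to $(2-r_i)f<2f-g$. Hence, each inequality in (1) can be written as

$$\varphi(r)\,f(q)<g(q) \tag{3}$$

with affine functions $\varphi,f,g$, such that (2) implies $0<\varphi<2$ and $f>0$. We call $(q,r)$ *admissible* if $q\in\mathbb Z^d$ and all inequalities (2) and (3) hold. By construction, $q$ solves $\Phi$ if and only if $(q,r)$ is admissible for some $r$.

We identify an affine function with its coefficient vector, where the constant term has index $0$. A *test* is a pair $(s,t)\in\mathbb R^{1+d}\times\mathbb R^{1+d+e}$ of affine functions $s(q)$ and $t(q,r)$. Let $T$ consist of the following tests:

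* **(T1)** $s=1$ and $t=-1$;
* **(T2)** $s=t=\tau$, for each constant $\tau\in[\frac13,\frac23]$;
* **(T3)** $s=0$ and $t=-\ell$, for each $\ell\in\mathcal L$;
* **(T4)** $s=\frac{1-\tau}{4}-\tau f$ and $t=s+\frac{1-\tau}{4}\varphi-\tau g$, for each inequality (3) and each $\tau\in[0,1]$.

The set $T$ is a finite union of segments $[T_i,T_i']$ with rational endpoints, some of which are single points. Membership in $T$ is therefore modeled by

$$(s,t)=\sum_i(\mu_iT_i+\mu_i'T_i'),\quad \mu_i+\mu_i'=\beta_i,\quad \mu_i,\mu_i'\ge0,\quad \beta_i\in\{0,1\},\quad \sum_i\beta_i=1 .$$

For $v\in\mathbb R^{1+d}$ and $w\in\mathbb R^{1+d+e}$, we consider the following MIP, in which $\xi$ and $\zeta$ are continuous variables:

$$(s,t)\in T,\qquad z\in\mathbb Z^{1+d},\qquad \xi=s-z,\qquad \zeta=(z,0)-t, \tag{4a}$$

$$v^T\xi\le0,\qquad w^T\zeta\le0. \tag{4b}$$

The constraints (4a) will be safe, and the two constraints (4b) will be uncertain.

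**Lemma 1.** *System (4) is infeasible if and only if*

$$v=\lambda\,(1,q)\quad\text{and}\quad w=\lambda'(1,q,r)$$

*for some $\lambda,\lambda'>0$ and some admissible $(q,r)$. In this case, it stays infeasible when both right-hand sides in (4b) are raised to a sufficiently small $\eta>0$.*

*Proof.* Assume that (4) is infeasible, and let $w'$ consist of the first $1+d$ entries of $w$. For the test (T1), the constraints (4b) read

$$v^Tz\ge v_0,\qquad (w')^Tz\le -w_0 .$$

If $v=0$, then $z=(-1,0,\dots,0)$ is a solution. If $w'=0$, then $z=(1,0,\dots,0)$ is one. If the two vectors are nonzero and not positive multiples of each other, the open cone $\{z:v^Tz>0>(w')^Tz\}$ is nonempty. A large multiple of an integer point of this cone is then a solution. Hence, $w'$ is a positive multiple of $v$. Since $z=0$ is not a solution, we have $v_0>0$.

After scaling, we may write $v=(1,q)$ and $w=(1,q,r)$ with real vectors $q$ and $r$. Let $G=\mathbb Z+q_1\mathbb Z+\dots+q_d\mathbb Z$. For vectors of this form, infeasibility of (4) is equivalent to

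$$\text{no }y\in G\text{ and }(s,t)\in T\text{ satisfy }\ s(q)\le y\le t(q,r). \tag{5}$$

If $G\ne\mathbb Z$, then $G$ has an element in $(0,\frac12]$. The first multiple of this element that is at least $\frac13$ lies in $[\frac13,\frac23]$, which contradicts (5) for (T2). Thus, $q\in\mathbb Z^d$.

Applying (5) with $y=0$ to (T3) gives (2), and hence $f>0$. In (T4), we choose $\tau=1/(1+4f(q))$. Then $(1-\tau)/4=\tau f$, so that $s=0$ and $t=\tau(\varphi f-g)$ at $(q,r)$. Now (5) with $y=0$ gives (3). Hence, $(q,r)$ is admissible.

Conversely, let $(q,r)$ be admissible, so that $G=\mathbb Z$. Condition (5) is clear for (T1)–(T3). For (T4), we have $g>\varphi f>0$, and therefore

$$t\le\tfrac{1-\tau}4(1+\varphi)<1 .$$

An integer $y$ with $s\le y\le t$ would thus force $s\le0$. This means $(1-\tau)/4\le\tau f$, and in particular $\tau>0$. But then $t-s\le\tau(\varphi f-g)<0$, a contradiction.

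Finally, the set of value pairs $(s(q),t(q,r))$ with $(s,t)\in T$ is compact. It is disjoint from the closed set $\bigcup_{y\in\mathbb Z}(-\infty,y]\times[y,\infty)$, so the two sets have positive distance. Right-hand sides $\eta$ only replace $s$ by $s-\eta/\lambda$ and $t$ by $t+\eta/\lambda'$ in (5). This proves the last claim. $\square$

### 3.2. Pure Integer Problems

The construction above needs continuous variables for the segments (T4) and unbounded variables $z$. We now give a second construction that uses only integer variables and tolerates bounds, at the price of more uncertain constraints.

In this subsection, affine functions have the arguments $(q,\varepsilon)\in\mathbb R^{d+1}$. A *bracket* is a condition of the form

$$\text{there is an }N\in\mathbb N\text{ with }\quad pN<s\quad\text{and}\quad s'<p'N,$$

where $p,s,p',s'$ are affine functions. Let $K=4(1+\sum_iq_i)$. We associate with $\Phi$ the brackets

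$$
\begin{aligned}
&\text{(B1)} & N&<q_i+\varepsilon, & q_i-\varepsilon&<N, &&\text{for each } i,\\
&\text{(B2)} & \varepsilon N&<1, & K&<N, &&\\
&\text{(B3)} & N&<B+\tfrac12, & C-\tfrac12&<AN, &&\text{for each equation } AB=C,\\
&\text{(B4)} & AN&<C+\tfrac14, & C+B-\tfrac14&<(A+1)N, &&\text{for each equation } AB=C.
\end{aligned}
$$

Each bracket has its own integer $N$, and we index the brackets by $m$. Let $\mathcal L'$ contain the constant $1$, all functions $p_m$ and $s_m'$, and the functions $\frac14\pm E$ for each linear equation $E(q)=0$ of $\Phi$.

We introduce binary variables $\beta_\ell$ for $\ell\in\mathcal L'$ and $\beta_m^+,\beta_m^-$ for each $m$, and we require that exactly one of all these variables equals one. With further integer variables $y_m,y'_m\ge0$, we consider

$$\xi=4\sum_{\ell\in\mathcal L'}\beta_\ell\,\ell+4\sum_m\big(\beta_m^+s_m-\beta_m^-s_m'-y_mp_m+y_m'p_m'\big),\qquad h^T\xi\le0, \tag{6a}$$

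$$v_m\,(y_m-y_m'-\beta_m^+)+w_m\,(\beta_m^--\beta_m^+)\le0\qquad\text{for all }m. \tag{6b}$$

The vector $\xi$ is integral. We represent the two expressions in parentheses in (6b) by integer variables as well. Then every entry of $(h,v,w)$ is the coefficient of one variable in one constraint.

In the *$M$-bounded version* of (6), where $M\in\mathbb N$, we add the bounds $y_m,y_m'\le M$ and include the functions $Mp_m-s_m$ in $\mathcal L'$.

**Lemma 2.** *System (6) is infeasible for some $(h,v,w)$ if and only if $\Phi$ is solvable. The same holds for the $M$-bounded version, provided that all solutions of $\Phi$ satisfy $K+3\le M$.*

*Proof.* Assume that (6) is infeasible. We evaluate it at several points. In each of them, all variables $\beta,y,y'$ that we do not mention are zero.

The choice $\beta_\ell=1$ shows that $h^T\ell>0$ for all $\ell\in\mathcal L'$. In particular, $h_0>0$. We may thus assume that $h=(1,q,\varepsilon)$, and all functions in $\mathcal L'$ are positive at $(q,\varepsilon)$.

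We next show that every bracket holds. Fix a bracket and omit its index. Let $M\in\mathbb N$ satisfy $Mp>s$; in the bounded version, we take the given $M$. The choices $\beta^-=1$ and $(\beta^+,y)=(1,M)$ both satisfy (6a), so they violate (6b). This gives $0<w<v(M-1)$. Hence, $v>0$, and $N=\lceil w/v\rceil$ lies in $\{1,\dots,M\}$. The choices $(\beta^+,y)=(1,N)$ and $(\beta^-,y')=(1,N)$ both satisfy (6b), so they violate (6a). This gives $pN<s$ and $s'<p'N$.

We now round $q$ to a solution of $\Phi$. Positivity on $\mathcal L'$ yields $q_i>\varepsilon>0$, and (B2) yields $\varepsilon K<1$. By (B1), there is a vector $\hat q\in\mathbb N^d$ with $|q_i-\hat q_i|<\varepsilon$. It follows that

$$\varepsilon<\tfrac14\qquad\text{and}\qquad \varepsilon(1+\hat q_i)<\tfrac12\quad\text{for all }i .$$

For a linear equation, we obtain $|E(\hat q)|<\frac14+3\varepsilon<1$, and thus $E(\hat q)=0$.

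Consider an equation $AB=C$. In (B3), we have $N\le\hat B$, and hence $C-\frac12<A\hat B$. Subtracting the inequalities of (B4) gives $N>B-\frac12$. There we have $N\ge\hat B$, and hence $A\hat B<C+\frac14$. Consequently,

$$|\hat C-\hat A\hat B|\le|C-A\hat B|+\varepsilon(1+\hat B)<1 .$$

Thus, $\hat q$ solves $\Phi$.

Conversely, let $q$ solve $\Phi$, and set $\varepsilon=1/(K+2)$. The brackets (B1)–(B4) hold with $N_m$ equal to $q_i$, $K+1$, $B$, and $B$, respectively. In each of them, $0<p_m\le p_m'$ and $s_m/p_m\le K+2$. All functions in $\mathcal L'$ are positive, also in the bounded version. We choose

$$h=(1,q,\varepsilon),\qquad v_m=1,\qquad w_m=N_m-\tfrac12 .$$

Take any integer point that satisfies all constraints except possibly $h^T\xi\le0$, and let $D_m=y_m-y_m'$. By integrality, (6b) implies $D_m\le N_m(\beta_m^+-\beta_m^-)$. Since $p_m\le p_m'$ and $y_m,y_m'\ge0$, we also have

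$$-y_mp_m+y_m'p_m'\ \ge\ \max\{-D_mp_m,\,-D_mp_m'\}.$$

Evaluated at $(q,\varepsilon)$, the $m$th summand in (6a) is therefore at least $s_m-N_mp_m>0$ if $\beta_m^+=1$. It is at least $N_mp_m'-s_m'>0$ if $\beta_m^-=1$, and it is nonnegative otherwise. As exactly one binary variable equals one, $h^T\xi>0$ follows. Hence, (6) is infeasible. $\square$

### 3.3. Infeasible Realizations with Algebraic Entries

It remains to restrict the possible values of $\rho_{\rm adj}$. The set of infeasible realizations need not be open, closed, or semialgebraic. We show that it nevertheless suffices to consider its algebraic points. The proof is a parametric version of the induction over hyperplanes used by Lenstra (1983) and Khachiyan and Porkolab (2000).

We call $\omega^*\in\mathbb R^m$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. No nonzero rational polynomial vanishes at such a point, which gives the following property.

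* **(G)** A semialgebraic set that contains a generic point contains a neighborhood of it.

We also use two standard facts, see van den Dries (1998) and Basu et al. (2006). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is analytic outside the zero set of some nonzero rational polynomial, and hence near every generic point of its domain.

**Lemma 3.** *Let $Z\subset\mathbb R^m\times\mathbb R^k$ be semialgebraic with convex fibers $Z_\omega=\{z:(\omega,z)\in Z\}$. Let $\omega^*$ be generic with $Z_{\omega^*}\cap\mathbb Z^k=\emptyset$. Then the algebraic points $\omega$ with $Z_\omega\cap\mathbb Z^k=\emptyset$ are dense in a neighborhood of $\omega^*$.*

*Proof.* Call $\omega$ *$D$-generic* if it is not a zero of any nonzero rational polynomial of degree at most $D$. For distinct primes $p_1,\dots,p_m>D$, the numbers $2^{1/p_i}$ generate a field of degree $p_1\cdots p_m$. Hence, all points of $\mathbb Q^m+(2^{1/p_1},\dots,2^{1/p_m})$ are $D$-generic. These points are algebraic and dense.

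It therefore suffices to find $D$ such that $Z_\omega\cap\mathbb Z^k=\emptyset$ for all $D$-generic $\omega$ near $\omega^*$. We prove this claim by induction on $k$. If $Z_{\omega^*}=\emptyset$, it follows from (G). This covers $k=0$. Otherwise, we first find $D$ and finitely many rational hyperplanes that cover $Z_\omega\cap\mathbb Z^k$ for all $D$-generic $\omega$ near $\omega^*$.

*Case 1: $Z_{\omega^*}$ has interior points.* We exhaust the interior by an increasing sequence of convex bodies that all contain a fixed ball. By the flatness theorem (see Kannan and Lovász 1988), each of these lattice-free bodies has width bounded in terms of $k$ along some $c\in\mathbb Z^k\setminus\{0\}$. The fixed ball leaves only finitely many candidates for $c$, so one of them serves infinitely many bodies.

Hence, $|c^Tz|\le M$ holds on $Z_{\omega^*}$ for some $M\in\mathbb N$. By (G), it holds on $Z_\omega$ for all $\omega$ near $\omega^*$. We take the hyperplanes $c^Tz=i$ for $i=-M,\dots,M$.

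*Case 2: $Z_{\omega^*}$ has no interior points.* By convexity and (G), each $Z_\omega$ with $\omega$ near $\omega^*$ lies in a hyperplane $c(\omega)^Tz=c_0(\omega)$. We select $(c,c_0)$ semialgebraically with $c(\omega)\neq0$, so that this map is analytic on an open ball $V$ around $\omega^*$. Let $D$ bound the degrees of the polynomials $F(\omega,z)$ in a quantifier-free description of $Z$.

Let $\omega\in V$ be $D$-generic and $z\in Z_\omega\cap\mathbb Z^k$. Each $F(\cdot,z)$ has rational coefficients, so it is either identically zero or nonzero at $\omega$. Thus, $z\in Z_{\omega'}$ for all $\omega'$ near $\omega$. The analytic function $c(\cdot)^Tz-c_0(\cdot)$ vanishes near $\omega$, and therefore on all of $V$. In particular, $z$ lies in the fixed hyperplane $c(\omega^*)^Tz=c_0(\omega^*)$. The affine hull of the integer points of this hyperplane is empty or a proper rational affine subspace. We take one rational hyperplane containing it.

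In both cases, we discard the hyperplanes without integer points. We parametrize each remaining one by an integral affine map that sends $\mathbb Z^{k-1}$ onto its integer points, and we apply the induction hypothesis to the pullback of $Z$. Taking the largest degree bound and intersecting the neighborhoods proves the claim. $\square$

**Lemma 4.** *Let $u^*\in\alpha^*\mathcal U$ be such that $(\mathrm P_{u^*})$ is infeasible. Then there are an algebraic number $\alpha\in[0,\alpha^*]$ and a realization $u\in\alpha\mathcal U$ with algebraic entries such that $(\mathrm P_u)$ is infeasible. The same holds with $(\mathrm P^<)$ in place of $(\mathrm P)$.*

*Proof.* We may assume that some coordinate of $(\alpha^*,u^*)$ is transcendental. Among these coordinates, choose a transcendence basis $\omega^*$ of the field they generate, with $\omega_1^*=\alpha^*$ if $\alpha^*$ is transcendental.

Every coordinate is a real root of a nonzero polynomial over $\mathbb Q(\omega^*)$. Selecting roots by their position in increasing order gives a semialgebraic map $\omega\mapsto(\alpha(\omega),u(\omega))$ with value $(\alpha^*,u^*)$ at $\omega^*$. We take $\alpha(\omega)=\omega_1$ if $\alpha^*$ is transcendental, and $\alpha(\omega)=\alpha^*$ otherwise. By (G), the map is defined near $\omega^*$ and satisfies $\alpha(\omega)\ge0$ and $u(\omega)\in\alpha(\omega)\mathcal U$ there.

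Let $Z_\omega$ be the projection onto the first $k$ coordinates of the real solution set of the system for $u(\omega)$. Where the map is undefined, let $Z_\omega=\emptyset$. These sets are convex, whether or not the uncertain constraints are strict. Lemma 3 gives an algebraic $\omega$ near $\omega^*$ with $\omega_1<\omega_1^*$ and $Z_\omega\cap\mathbb Z^k=\emptyset$. The pair $(\alpha(\omega),u(\omega))$ has the required properties. $\square$

Khachiyan and Porkolab (2000) give an algorithm that decides whether a convex set, defined by a first-order formula with integer coefficients, contains an integer point. Applied to the projection onto the integer variables, it decides the feasibility of $(\mathrm P_u)$ for every $u$ with algebraic entries. We are now ready to prove the main result.

*Proof of Theorem 1.* (i) In (4), let all entries of $v$ and $w$ have nominal value zero and uncertainty interval $[-1,1]$. All other data are safe. By Lemma 1, the nominal problem is feasible. If $\Phi$ is unsolvable, every realization is feasible, so $\rho_{\rm adj}=\infty$. Otherwise, letting $\lambda,\lambda'\to0$ shows that $\rho_{\rm adj}=0$. For the family in (D1), the number of variables and constraints is fixed.

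(ii) We enumerate all rational $\alpha\ge0$ and all algebraic $u\in\alpha\mathcal U$, and we list $\alpha$ whenever $(\mathrm P_u)$ is infeasible. Each listed number is at least $\rho_{\rm adj}$. By Lemma 4, each rational greater than $\rho_{\rm adj}$ is listed. A rational is thus greater than $\rho_{\rm adj}$ if and only if it exceeds a listed number. Hence, a finite radius is upper semicomputable.

Conversely, let $\theta\ge0$ be upper semicomputable. Then $R=\{(P,Q)\in\mathbb N^2:P/Q>\theta\}$ is recursively enumerable. By (D1), there is an arithmetic system in unknowns $q_3,q_4,q_6,\dots,q_d$ whose solution set projects onto $R$ in the coordinates $(q_3,q_4)$. We obtain $\Phi$ by adding the equations

$$q_3q_5=q_1,\qquad q_4q_5=q_2 .$$

In (4), we now fix $v_2=w_2=1$ as safe coefficients and treat the other entries as in (i). The nominal problem is feasible because $v_0=0$. By Lemma 1, the infeasible realizations are

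$$v=(1,q)/q_2,\qquad w=(1,q,r)/q_2,\qquad (q,r)\text{ admissible}.$$

Each of them requires $\alpha\ge q_1/q_2>\theta$. On the other hand, let $(P,Q)\in R$. Fix a solution of the original system with $(q_3,q_4)=(P,Q)$, and choose $q_5$ large. Then $q_1=Pq_5$ is at least as large as every entry of $(1,q,r)$ other than $q_2$. This gives an infeasible realization for $\alpha=P/Q$. Hence, $\rho_{\rm adj}=\theta$.

(iii) In (6), let all entries of $(h,v,w)$ have nominal value zero and interval $[-1,1]$, and let all other data be safe. The nominal problem is feasible, and infeasibility is invariant under positive scaling of $(h,v,w)$. By Lemma 2, we have $\rho_{\rm adj}=0$ if $\Phi$ is solvable and $\rho_{\rm adj}=\infty$ otherwise. Undecidability follows from (D1).

The equation in (D2) is an arithmetic system in eight unknowns, which represent $\kappa_1,\kappa_2,\kappa_3,A,B,A^2,\kappa_1A^2$, and $\kappa_2B$. In any solution, all of them are at most $\kappa_3$. We use the $M$-bounded version with $M=32\kappa_3+7$. It has a fixed number of variables and constraints, all its variables are bounded, and it can be written down in polynomial time. $\square$

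A known upper bound on the radius, as used for binary search by Liers et al. (2022), does not help. If we add the constraint $0\le1$ with an uncertain right-hand side to the instances of Statement (i), the two cases become $\rho_{\rm adj}=0$ and $\rho_{\rm adj}=1$. The construction does rely on the right-hand sides in (4b) being safe, as the next section shows.

## 4. Computing the Adjustable RRF for Uncertain Right-Hand Sides

In this section, we work under the following additional assumption.

**Assumption 2.** *For every uncertain constraint $j$, there is a $\gamma_j>0$ with $(0,-\gamma_j)\in\mathcal U_j$.*

Safe constraints and safe variables remain allowed. The assumption holds if zero is an interior point of each uncertainty set. It also holds for the sets in the computational study of Liers et al. (2022). We first show that it makes the radius computable to any tolerance, and then that exact computation remains impossible.

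### 4.1. Approximating the Adjustable RRF

Our algorithm uses two statements that can be decided by quantifier elimination.

* $(\mathrm S_\infty)$: For all $\alpha\ge0$ and $u\in\alpha\mathcal U$, some $y\in\mathbb R^n$ satisfies $(\bar a^j)^Ty\le0$ for all safe $j$ and $(\bar a^j+u^j_I)^Ty<0$ for all uncertain $j$.
* $(\mathrm S_{\alpha,M})$: For all $u\in\alpha\mathcal U$, the system $(\mathrm P_u)$ has a solution whose integer variables lie in $\{-M,\dots,M\}$.

> **Algorithm 1: Approximating the Adjustable RRF**
>
> **Input:** Problem (P), sets $\mathcal U_j$ satisfying Assumptions 1 and 2, rational $\mathrm{tol}>0$.
>
> 1. If $(\mathrm S_\infty)$ holds, return $\infty$.
> 2. Set $\underline\rho\leftarrow0$ and $\overline\rho\leftarrow\infty$.
> 3. Run through all triples $(\alpha,M,u)$ with $\alpha\in\mathbb Q_{\ge0}$, $M\in\mathbb N$, and $u$ algebraic:
>    * If $(\mathrm S_{\alpha,M})$ holds, set $\underline\rho\leftarrow\max\{\underline\rho,\alpha\}$.
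>    * If $u\in\alpha\mathcal U$ and $(\mathrm P_u)$ is infeasible, set $\overline\rho\leftarrow\min\{\overline\rho,\alpha\}$.
>    * If $\overline\rho-\underline\rho\le\mathrm{tol}$, return $\underline\rho$.

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold:*

*(i) The radius $\rho_{\rm adj}$ is infinite or algebraic.*

*(ii) Algorithm 1 terminates. It returns $\infty$ if $\rho_{\rm adj}=\infty$, and a number in $[\rho_{\rm adj}-\mathrm{tol},\rho_{\rm adj}]$ otherwise.*

The compactness argument for the lower bounds is familiar from finite adaptability, see Kedad-Sidhoum et al. (2023). Algebraicity and the convergence of the upper bounds rest on Lemma 4.

*Proof.* Let $\hat u\in\mathcal U$ have the component $(0,-\gamma_j)$ for each uncertain $j$. Suppose that $(\mathrm P_u^<)$ is infeasible for some $u\in\alpha\mathcal U$. For each $\eta>0$, the system $(\mathrm P_{u+\eta\hat u})$ is then infeasible, and $u+\eta\hat u\in(\alpha+\eta)\mathcal U$ by convexity. Therefore,

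$$u\in\alpha\mathcal U\ \text{ and }\ (\mathrm P_u^<)\text{ infeasible}\quad\Longrightarrow\quad\rho_{\rm adj}\le\alpha . \tag{7}$$

Moreover, a solution of $(\mathrm P_u^<)$ solves $(\mathrm P_{u'})$ for all realizations $u'$ near $u$, since the safe constraints do not change.

(i) Let $\rho_{\rm adj}$ be finite. Choose $\alpha^l\downarrow\rho_{\rm adj}$ and infeasible realizations $u^l\in\alpha^l\mathcal U$. By compactness, a subsequence converges to some $u^*\in\rho_{\rm adj}\mathcal U$. By the preceding remark, $(\mathrm P^<_{u^*})$ is infeasible. Lemma 4 yields an algebraic $\alpha\le\rho_{\rm adj}$ that satisfies the premise of (7). Hence, $\rho_{\rm adj}=\alpha$.

(ii) We first show that $(\mathrm S_\infty)$ is equivalent to $\rho_{\rm adj}=\infty$. If the radius is infinite and $u\in\alpha\mathcal U$, then $(\mathrm P_{u+\eta\hat u})$ is feasible for all $\eta>0$. The linear program that maximizes $\eta$ over the real solutions $(x,\eta)$ is therefore unbounded. A recession direction $(y,1)$ provides the vector required in $(\mathrm S_\infty)$.

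Conversely, a vector $y$ as in $(\mathrm S_\infty)$ can be chosen integral, because the nonstrict inequalities define a rational cone. Adding a large integer multiple of $y$ to a nominal solution then solves $(\mathrm P_u)$.

Now let $\rho_{\rm adj}$ be finite. The algorithm maintains $\underline\rho\le\rho_{\rm adj}\le\overline\rho$, and $\overline\rho$ tends to $\rho_{\rm adj}$ by Lemma 4. Let $0\le\alpha<\rho_{\rm adj}$. By (7), all systems $(\mathrm P^<_u)$ with $u\in\alpha\mathcal U$ are feasible. Each of their solutions serves a neighborhood of realizations, so finitely many solutions serve the compact set $\alpha\mathcal U$. Thus, $(\mathrm S_{\alpha,M})$ holds for some $M$, and $\underline\rho$ tends to $\rho_{\rm adj}$ as well. $\square$

Algorithm 1 establishes computability. We make no claim about its efficiency.

### 4.2. Limits of Exact Computation

Liers et al. (2022) investigate when the static radii of a MIP and of its LP relaxation agree, and when they are attained. For the adjustable radius, both questions are undecidable, even under Assumption 2.

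**Theorem 3.** *For MIPs with a suitable fixed number of variables and constraints, the following statements hold:*

*(i) It is undecidable whether $\rho_{\rm adj}=\rho_{\rm LP}$, even if $\rho_{\rm LP}=2$, Assumption 2 holds, and there are only two uncertain constraints with interval uncertainty. In particular, no algorithm computes the minimal polynomial of the algebraic number in Theorem 2.*

*(ii) It is undecidable whether $\rho_{\rm adj}$ is attained, even if $\rho_{\rm adj}=1$ and every $\mathcal U_j$ is the unit $\ell_1$-ball of $\mathbb R^{n+1}$.*

Statement (ii) involves no safe data. The following lemma removes them from our construction.

**Lemma 5.** *From an arithmetic system $\Phi$, one can construct a feasible MIP in which every $\mathcal U_j$ is the unit $\ell_1$-ball, such that $\rho_{\rm adj}=1$ and this radius is attained if and only if $\Phi$ is unsolvable. The number of variables and constraints does not depend on the constants in $\Phi$.*

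*Proof.* Let $x$ denote all variables of (4). We write each constraint of (4), including the variable bounds, as

$$\ell_j(x)+(c^j)^T\xi^j\le0,\qquad j\in J,$$

with $\ell_j$ affine and $c^j,\xi^j\in\mathbb R^{d_j}$. For the constraints modeling (4a), we have $d_j=0$. For those in (4b), we have $\ell_j=0$, and $(c^j,\xi^j)$ is $(v,\xi)$ or $(w,\zeta)$.

For every $j$, we introduce a *block* of continuous variables $X^j=(X^j_0,\dots,X^j_{d_j})$, and we eliminate $\xi^j$ by substituting $\xi^j_i=X^j_i-X^j_0$. Then $x$ is a function of the new variables, every $x$ is represented, and adding a constant to a whole block does not change $x$. Let $\bar X^j$ be the mean of the entries of $X^j$. The new nominal problem is

$$\ell_j(x)-\bar X^j\le0,\qquad j\in J. \tag{8}$$

For a probability vector $p\in\mathbb R^{1+d_j}$, we have

$$p^TX^j-\bar X^j=c(p)^T\xi^j,\qquad c(p)_i:=p_i-\tfrac1{1+d_j},\quad i=1,\dots,d_j. \tag{9}$$

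The vectors $c(p)$ fill a neighborhood of zero.

*The radius equals one.* Increasing all block variables at unit rate changes the left-hand side of the perturbed constraint $j$ at rate $\sigma_j-1$. Here, $\sigma_j$ is the sum of the entries of $u^j$ on the block variables. For $\alpha<1$, all rates are negative, so every realization is feasible.

For $\alpha>1$, consider the two constraints that represent an equation of (4a). In each of them, a perturbation can cancel the term $\bar X^j$ and lower the right-hand side by $\alpha-1$. The two constraints then contradict each other. Hence, $\rho_{\rm adj}=1$.

*If $\Phi$ is solvable, the radius is not attained.* By Lemma 1, system (4) is infeasible for some arbitrarily small $(v,w)$. By (9), we obtain this system from (8) by choosing each $u^j$ as a suitable probability vector on block $j$.

*If $\Phi$ is unsolvable, the radius is attained.* In this case, (4) is feasible for all $(v,w)$. Let $u\in\mathcal U$. Constraints with $\sigma_j<1$ can be satisfied at the end by increasing all block variables, which does not affect those with $\sigma_j=1$. We may therefore replace their perturbations arbitrarily and assume that $\sigma_j=1$ for all $j$. Each $u^j$ is then a probability vector on the block variables and vanishes elsewhere.

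Let $u^{ji}$ be the part of $u^j$ on block $i$, and let $\pi_{ji}$ be the sum of its entries. The matrix $\Pi=(\pi_{ji})$ is stochastic, and the perturbed constraints read

$$R_j:=\ell_j(x)-\bar X^j+\sum_{i\in J}(u^{ji})^TX^i\le0,\qquad j\in J.$$

Adding a constant $y_i$ to block $i$, for each $i$, changes $R$ to $R+(\Pi-I)y$. By Farkas' lemma, a suitable $y$ exists if $\nu^TR\le0$ for every stationary distribution $\nu$ of $\Pi$. Every stationary distribution is a convex combination of those supported on the recurrent classes of $\Pi$, so it suffices to consider the latter.

Let $\nu$ be the stationary distribution of a recurrent class $C$. For $i\in C$, set

$$p^i=\frac1{\nu_i}\sum_{j\in C}\nu_j\,u^{ji}.$$

By stationarity, $p^i$ is a probability vector. Since $u^{ji}=0$ for $j\in C$ and $i\notin C$, identity (9) gives

$$\nu^TR=\sum_{i\in C}\nu_i\big(\ell_i(x)+c(p^i)^T\xi^i\big). \tag{10}$$

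The recurrent classes are disjoint. We can thus set $c^i=c(p^i)$ for all recurrent indices simultaneously, and $c^i=0$ for the others. A solution $x$ of (4) for these coefficients makes (10) nonpositive for every class. Hence, $(\mathrm P_u)$ is feasible. $\square$

*Proof of Theorem 3.* Statement (ii) follows from Lemma 5 and (D1).

For Statement (i), we keep (4a) safe and replace (4b) by the nominal constraints

$$\mathbf 1^T\xi\le2,\qquad \mathbf 1^T\zeta\le2 .$$

Their nonzero coefficients and their right-hand sides receive the interval $[-1,1]$. The nominal problem is solved by the test (T1) with $z=0$.

For $\alpha>2$, some realization has $v=0$ and a negative right-hand side. Thus, $\rho_{\rm adj}$ and $\rho_{\rm LP}$ are at most two. For $\alpha\le2$, all right-hand sides are nonnegative. The test (T2) with $\tau=\frac12$ and the fractional vector $z=(\frac12,0,\dots,0)$ give $\xi=0$ and $\zeta=0$. Hence, $\rho_{\rm LP}=2$.

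If $\Phi$ is unsolvable, Lemma 1 shows that all realizations for $\alpha=2$ are feasible, so $\rho_{\rm adj}=2$. If $\Phi$ is solvable, Lemma 1 provides vectors $v,w$ with entries in $(0,1]$ for which the system is infeasible with right-hand sides $\eta\in(0,1)$. This realization lies in $(2-\eta)\mathcal U$, so $\rho_{\rm adj}<2$. The claim follows from (D1). $\square$

The instances of Statement (i) follow the rules by which Liers et al. (2022, Section 5) assign uncertainty to the MIPLIB instances. Only equations and variable bounds are safe, and all nonzero data of the other constraints are uncertain.

## 5. Conclusion

We investigated whether the radius of robust feasibility of a MIP can be computed when the solution may adapt to the data. The table summarizes the answers for rational data under Assumption 1.

| Setting | Finite values of $\rho_{\rm adj}$ | Computable to any tolerance | Computable exactly |
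|---|---|---|---|
| At most one uncertain constraint, or bounded integer variables | algebraic | yes | yes |
| Uncertain right-hand sides (Assumption 2) | algebraic | yes | no |
| General case, already with two uncertain constraints | all upper semicomputable numbers $\ge0$ | no | no |

The negative results carry over to two-stage models with additional here-and-now variables, which contain our model as a special case. A method that is guaranteed to terminate for integer recourse and uncertain coefficients therefore needs an additional hypothesis, such as bounded integer variables or a tolerance in the right-hand sides. Bounds restore decidability, but unless $\mathrm P=\mathrm{NP}$ they do not give polynomial running time in every fixed dimension.

Several questions remain open. We do not know how few uncertain constraints suffice for undecidability in the pure integer case. For a common full-dimensional uncertainty set, we do not know whether the exact value of the radius can be computed, or whether Theorem 3(ii) extends to the box or the Euclidean ball. Under Assumption 2, the next step is to replace the enumeration in Algorithm 1 by a practical method.
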